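# Sharp thresholds for the convergence of the convex relaxation of Coulomb friction at a sliding contact

Claude

*Autonomous unpublished manuscript*

**Abstract** Large multibody systems with friction are often simulated with a convex relaxation of Coulomb's law, which needs one cone complementarity problem per step. We show that its error need not vanish with the time step $h$. For a smooth system with one loaded sliding contact, free of Painlevé's paradox, the behavior on short time intervals is governed by an explicit number $g$. We start from well-prepared data with a random perturbation of size $O(h)$. The velocities converge with order one if $g<(1+\sqrt3)/2$. Between that value and $2$ they converge in probability, and the order tends to $1-1/\kappa$ as the interval shrinks, where $\kappa>1$ solves $g^\kappa=1+\kappa$. If $g>2$, even the positions fail to converge to the sliding motion: with high probability the body hops to a height that does not shrink with $h$. This case occurs, in suitable mechanisms, for every positive friction coefficient. At a planar sliding impact with $g>0$, the computed restitution coefficient oscillates over $[0,g]$ as $h\to0$. Reducing the stabilization term restores first-order convergence on short intervals for any number of loaded sliding contacts, under a positive definiteness condition.

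**Keywords** Time stepping · cone complementarity problems · Coulomb friction · convex relaxation · order of convergence

## 1 Introduction

Time-stepping methods simulate rigid bodies in contact by computing impulses and velocities at each step, without locating individual events. With Coulomb friction, each step is a nonconvex complementarity problem [14,15]. Solving such problems on a large scale is still a subject of research [13].

An alternative is the convex relaxation of Anitescu [1]. Anitescu and Tasora [3] wrote it as a cone complementarity problem (CCP) and gave a projected Gauss–Seidel iteration that handles hundreds of thousands of contacts. The relaxation is now a standard contact model [5], and regularized versions of it underlie widely used robotics simulators [6,16].

The relaxation has a known defect: a sliding body glides at a distance proportional to the time step $h$ [3,6,11]. A sliding body that starts in exact contact is thrown upward, as noted in [1,3]. Apart from such initial data, the usual justification is that the gliding layer disappears with $h$. Two results support this view. Relaxed and unrelaxed steps are close when the frictional work of the step is small [2], and subsequences of discrete trajectories converge to solutions of a measure differential inclusion [1]. That inclusion prescribes no impact law, however, and it does not single out a motion. The question remains whether the simulation approaches the Coulomb motion when this motion is smooth and well determined.

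We answer this question for one sliding contact in an arbitrary smooth mechanism, on short time intervals. The answer depends on a gain $g$, computed from the mass matrix, the contact directions and the friction coefficient. Our main result, Theorem 6, identifies three regimes, separated by $g=(1+\sqrt3)/2$ and $g=2$. In the first the scheme has order one. In the second it has a fractional order, which falls to zero as $g$ approaches $2$. In the third it does not converge to the Coulomb motion. The failure occurs even though every CCP is solved exactly and the body starts on the gliding layer with an almost correct contact force.

The cause is a hidden impact law. When $g>0$, a landing body rebounds with a restitution coefficient that depends on where the landing falls in the time grid. This coefficient is uniformly distributed on $[0,g]$ (Theorem 3). Successive hops therefore behave like a product of random factors of mean $g/2$, and hops on the scale of the grid become macroscopic when this mean exceeds one.

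Growing sequences of impacts are known in rigid-body models as reverse chatter [7,12]. There the restitution belongs to the model, whereas here the discretization creates it. The equation for $\kappa$ is Kesten's moment condition [10]. Our proof adapts two devices from the theory of expanding maps: growth estimates for unstable curves [8] and inducing on full branches [17]. We prove the versions that we need.

## 2 The Relaxed Time-Stepping Scheme

### 2.1 System representation

The state is $z=(t,q,v)$, with $\dot q=\Gamma(q)v$, mass matrix $M(q)$ and total applied force $f(z)$. Until Section 4 there is one contact, with gap function $\Phi(q)$ and friction coefficient $\mu>0$. Its normal direction is $D_n=\Gamma^T\nabla\Phi$. The matrix $D_t(q)$ of tangential directions has one column for a planar contact and two for a spatial contact. The contact velocities are $u_n=D_n^Tv$ and $u_t=D_t^Tv$. We assume throughout:

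**A1** The functions $\Gamma,M,f,\Phi,D_t$ are smooth, and $M$ is symmetric positive definite.

We write $r_\pm=\max(\pm r,0)$.

### 2.2 Sliding motion

Let $\psi(q,v)=u_n-\mu|u_t|$. Where $u_t\ne0$, define

$$G=\nabla_v\psi=D_n-\mu D_t\frac{u_t}{|u_t|},\qquad A=D_n^TM^{-1}G,\qquad W=G^TM^{-1}G. \tag{1}$$

Let $F_0=(1,\Gamma v,M^{-1}f)$ be the vector field of free motion, and let $-b$ be the derivative of $u_n$ along $F_0$. By Coulomb's law, the reaction at a sliding contact is $\lambda G$, with $0\le\lambda\perp\Phi\ge0$. Hence $\ddot\Phi=-b+A\lambda$.

**A2** At the initial state $z_*=(0,q_*,v_*)$ we have $\Phi=0$, $u_n=0$, $u_t\ne0$, $A>0$ and $b>0$.

The condition $A>0$ excludes Painlevé's paradox [7], and $b>0$ says that the contact is loaded. Near $z_*$ there is exactly one motion with absolutely continuous velocity. Indeed, $\ddot\Phi<0$ wherever $\Phi>0$, so the gap cannot open from $\Phi=\dot\Phi=0$. The motion thus solves the smooth equation

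$$\dot z=F_0+\frac bA\,(0,0,M^{-1}G). \tag{2}$$

We denote its velocity by $v(t)$ and its initial normal force by $\lambda_*=b/A$.

### 2.3 Cone complementarity formulation

Let $\mathcal{FC}=\{\gamma:\mu\gamma_n\ge|\gamma_t|\}$, let $\mathcal{FC}^*$ be its dual cone, and fix $\beta\in(0,1]$. With all coefficients evaluated at $z^l=(lh,q^l,v^l)$, the scheme is

$$\begin{aligned}
&M(v^{l+1}-v^l)=hf+D_n\gamma_n+D_t\gamma_t,\qquad q^{l+1}=q^l+h\Gamma v^{l+1},\\
&\mathcal{FC}\ni\gamma\ \perp\ \Big(\frac\beta h\Phi+D_n^Tv^{l+1},\ D_t^Tv^{l+1}\Big)\in\mathcal{FC}^*.
\end{aligned}\tag{3}$$

The scheme of [3] is the case $\beta=1$. We keep $\beta$ for use in Section 4.

The new velocity is the projection, in the metric $M$, of $\tilde v^l=v^l+hM^{-1}f$ on the convex set $\{v:\beta\Phi(q^l)/h+\psi(q^l,v)\ge0\}$. In particular, it is unique. We define the *residual* and the *gain* by

$$r^l=\frac\beta h\Phi(q^l)+\psi(q^l,\tilde v^l),\qquad g=\beta\frac AW-1, \tag{4}$$

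and we put $a=1+g$. Under [A2], $W>0$ and $g>-1$.

### 2.4 Initial data

To exclude the known initial jump, we start on the gliding layer. Set

$$q^{-1}=q_*+\alpha_1\nabla\Phi(q_*),\qquad v^0=v_*+\alpha_2(M^{-1}G)(z_*),\qquad q^0=q^{-1}+h\Gamma(q^{-1})v^0,$$

where the numbers $\alpha_1,\alpha_2=O(h)$ are determined by

$$\beta\Phi(q^{-1})+h\psi(q^{-1},v^0)=0,\qquad r^0=-\sigma h\,W(z_*)\lambda_*. \tag{5}$$

Their existence is checked after Theorem 1. The first equation says that the relaxed contact was closed in the preceding step. The second makes the first discrete normal force equal to $\sigma\lambda_*+O(h)$.

**A3** The initial data are given by (5), with $\sigma$ uniformly distributed on $[1-\rho,1+\rho]$ for a fixed $\rho\in(0,\frac12]$.

The number $\rho$ may be arbitrarily small, and nothing else is random. We measure the error by

$$\mathrm{err}_h=\max_{lh\le T}|v^l-v(lh)|.$$

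Our arguments are local. If (3) ceases to be solvable after the iterates leave a neighborhood of $z_*$, maxima are taken over the steps that exist.

## 3 Convergence Theory of the Relaxed Scheme

Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on the system, $z_*$, $\beta$ and $\rho$. They do not depend on $T$, $h$, $\sigma$ or the running indices.

### 3.1 A regular form of the scheme

Treating the residual as an additional variable removes the singular factor $1/h$.

**Theorem 1** *Near a state with $u_t\ne0$ and $W>0$ there are smooth functions $F,E,U$ such that, when $h$ and $p^l=(r^l)_-$ are small,*

$$z^{l+1}=z^l+hF(z^l,h)+E(z^l,p^l,h)\,p^l,\qquad r^{l+1}=(r^l)_++U(z^{l+1},h). \tag{6}$$

*At $h=p=0$ we have $F=F_0$, $E=(0,0,M^{-1}G/W)$ and $U=\beta u_n$. Consequently $dU\cdot F=-\beta b$ and $dU\cdot E=a$ there.*

*Proof* Consider the equations

$$v^+=\tilde v+M^{-1}G(q,v^+)\gamma_n,\qquad \psi(q,v^+)=\psi(q,\tilde v)+p. \tag{7}$$

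For $p=0$ they have the solution $(v^+,\gamma_n)=(\tilde v,0)$, where their Jacobian is invertible because $W>0$. The implicit function theorem gives a smooth solution with $\gamma_n=W^{-1}p+O(|p|(|p|+h))$.

For $p=(r^l)_-$ we have $\gamma_n\ge0$, and $\gamma_t=-\mu\gamma_nu_t^+/|u_t^+|$ completes a solution of (3). This proves the first equation of (6). It also shows that $\beta\Phi(q^l)/h+\psi(q^l,v^{l+1})=(r^l)_+$. Therefore

$$r^{l+1}-(r^l)_+=\beta\frac{\Phi(q^{l+1})-\Phi(q^l)}h+\psi(q^{l+1},\tilde v^{l+1})-\psi(q^l,v^{l+1}).$$

The position update makes $q^l$ a smooth function of $(z^{l+1},h)$. The right-hand side is then a smooth function of $(z^{l+1},h)$, equal to $\beta u_n$ at $h=0$. □

We write $U^l=U(z^l,h)$. By the same computation, the first equation of (5) gives $r^0=U^0$, so the second prescribes $U^0$. At $h=0$ the Jacobian of these two equations in $(\alpha_1,\alpha_2)$ is triangular, with diagonal entries $\beta|\nabla\Phi|^2$ and $\beta A$. Thus $z^0$ exists and is a smooth function of $(U^0,h)$. For $h=0$, the vector $z^0-z_*$ is parallel to $E(z_*,0,0)$.

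Equation (6) also gives $p^l\le|U^l|$. We show next that $U$ controls the whole error.

**Theorem 2** *Assume [A2] and (5), and let $T$ be small. Suppose that $nh\le T$, that $z^0,\dots,z^n$ lie in a small fixed neighborhood of $z_*$, and that $\sum_{l<n}|p^l|\le1$. Then $\bar U=\max_{l\le n}|U^l|$ and $\bar e=\max_{l\le n}|v^l-v(lh)|$ satisfy*

$$\bar e\le C(h+\bar U),\qquad \bar U\le C(h+\bar e).$$

*Proof* By Gronwall's inequality the position error is at most $C(h+\bar e)$. Since $U=\beta u_n+O(h)$ and $u_n$ vanishes on the exact motion, the second bound follows.

For the first, Theorem 1 gives, with coefficients at $z^l$,

$$U^{l+1}-U^l=-h\beta b+ap^l+O\big((h+|p^l|)^2\big). \tag{8}$$

Put $\zeta^l=z^l-E(z^l,0,0)\,a(z^l)^{-1}U^l$. The leading terms in $p^l$ cancel in its increment, leaving

$$\zeta^{l+1}-\zeta^l=h\big(F_0+Ea^{-1}\beta b\big)(z^l)+O\big((h+|p^l|)(h+\bar U)\big).$$

The vector field in parentheses is that of (2), and the remainders sum to $O(h+\bar U)$. Also $|z^l-\zeta^l|\le C\bar U$ and $|\zeta^0-z_*|\le Ch$. Gronwall's inequality gives the claim. □

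### 3.2 Impacts

We first examine a single impact of finite strength. Assumptions [A2] and [A3] are not used in this subsection.

**Theorem 3** *Let the contact be planar and the initial data independent of $h$. Suppose that the free motion has $\Phi>0$ on $[0,t_*)$, where $t_*>0$, and that $\Phi=0$, $u_n=-V<0$, $u_t>0$ and $A>0$ at time $t_*$. Evaluate $g,a,A,W$ at this state, and let $l_0$ be the first step with a negative residual. There is a constant $c_0$ such that $\theta=l_0-t_*/h-c_0$ lies within $O(h)$ of $[0,1]$, and the following hold.*

*(a) If $g>0$, let $e$ be the 1-periodic function equal to $\max\{as-1,\ g(1-as)\}$ for $s\in[0,1]$. For each fixed $j\ge2$,*

$$u_n^{l_0+j}=V\,e(-t_*/h-c_0)+O(h).$$

*Every restitution coefficient in $(0,g]$ is obtained as a limit along some sequence $h\to0$, and the positions have no limit as $h\to0$.*

*(b) If $g\le0$ and the slip persists, that is, $\mu u_t+V(A-W)/A>0$, then for each fixed $j\ge1$,*

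$$u_n^{l_0+j}=-V(1-a\theta)|g|^{j-1}+O(h).$$

*Proof* A smooth, consistent one-step method satisfies $z^l=z(lh)+h\,z_1(lh)+O(h^2)$ on compact intervals, with $z_1$ smooth [9, Section II.8]. We apply this to the free iterates. Since $\Phi(q(t))\ge c(t_*-t)$ on $[0,t_*]$, their residuals are positive for $l\le t_*/h-C$. For bounded $l-t_*/h$ they equal $\beta V(t_*/h+c_0-l)+O(h)$, for some constant $c_0$. This gives the claim on $\theta$, and $r^{l_0}=-\beta V\theta+O(h)$.

For a planar contact with $u_t>0$, the vector $G$ does not depend on $v$. Then (7) is linear, and (6) holds for impulses of any size as long as $u_t$ stays positive. Over a bounded number of steps,

$$u_n^{l+1}=u_n^l+\frac AW(r^l)_-+O(h),\qquad r^{l+1}=(r^l)_++\beta u_n^{l+1}+O(h). \tag{9}$$

Up to $O(h)$, the increment of $\mu u_t$ is $(A-W)/A$ times that of $u_n$. In case (a) we have $A>W$, so the slip stays positive. In case (b) the total increment of $u_n$ computed below is at most $V+O(h)$, and the slip stays positive by hypothesis.

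By (9), $u_n^{l_0+1}=V(a\theta-1)+O(h)$. Up to $O(h)$, each later step multiplies a negative $u_n$ by $-g$ and leaves a nonnegative $u_n$ unchanged. Both formulas follow.

In case (a), $e$ is continuous with range $[0,g]$. Take $h\to0$ so that $e(-t_*/h-c_0)\to e_\infty>0$. By (6), the residual stays positive as long as $U$ does. For a short time after $t_*$, the iterates therefore converge to a free motion with initial normal velocity $e_\infty V$. Different values of $e_\infty$ give different limits. □

Each linear piece of $e$ maps onto $[0,g]$. A uniformly distributed phase thus gives a restitution coefficient uniformly distributed on $[0,g]$. The rest of this section shows that an unstable sliding contact generates such phases by itself.

### 3.3 The return map

From now on we assume [A2] and [A3], and $g,a,b$ denote values at $z_*$. Choose a surjective linear map $Y$ whose kernel is spanned by $E(z_*,0,0)$. Introduce the local coordinates $w=(u,y)$ and the scaled quantities

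$$u=\frac{U(z,h)}{\beta bT},\qquad y=\frac{Y(z-z_*)}T,\qquad \hat r=\frac r{\beta bT},\qquad \hat p=\hat r_-,\qquad\tau=\frac hT.$$

We use the norm $|w|=\max(|u|,|y|)$. With $d=YF_0(z_*)$, equation (6) becomes

$$\begin{aligned}
w^+&=S(w)+\hat p\,(a,0)+Q(w,\hat p),\qquad \hat r^+=\hat r_++u^+,\\
S(w)&=w+\tau(-1,d)+\tau P(w).
\end{aligned}\tag{10}$$

For $h\le T$, the functions $P$ and $Q/\hat p$ are $O(T)$ in $C^2$ on each fixed compact set. We multiply them by fixed cutoff functions equal to one on $\{|u|\le1,\ |y|\le|d|+1,\ |\hat p|\le1\}$. This gives a globally defined system with

$$\|P\|_{C^2},\ \|Q\|_{C^2}\le\eta,\qquad |Q|\le\eta|\hat p|,\qquad P=0\ \text{ for }|u|\ge2,$$

where $\eta=CT$. We always take $T$ small, and then $h$ so small that $\tau\le\eta$.

Suppose that $l\tau\le1$ and that $|u|\le1$ up to step $l$. Then $\hat p\le|u|\le1$, and summing the equation for $u$ gives $(a-\eta)\sum_{j<l}\hat p^j\le4$. It follows that $|y^l|\le|d|+1$. Thus, within the time $T$, the global system agrees with the scheme up to and including the first step with $|u|>1$. Put $\bar u=\max_{l\tau\le1}|u^l|$ for the global system. Theorem 2 gives

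$$\mathrm{err}_h\ge cT\min(1,\bar u)-Ch,\qquad\text{and}\qquad \mathrm{err}_h\le C(h+T\bar u)\ \text{ if }\bar u\le1. \tag{11}$$

We now work with the global system. Each free step lowers $u$ by $\tau(1+O(\eta))$, so a free orbit meets the support of $P$ at most $C/\tau$ times. Hence, uniformly in $j$,

$$DS^j=I+O(\eta),\qquad D^2S^j=O(\eta). \tag{12}$$

A *return* is the initial state or a state that follows a step with $\hat p>0$. At a return, $\hat r=u$. Starting from a return $w$, the residual after $j$ free steps is $(j+1)m_j(w)$, where

$$m_j(w)=\frac1{j+1}\sum_{i=0}^ju(S^iw).$$

Let $k$ be the first index with $m_k(w)<0$. The next return occurs $k+1$ steps later, at

$$Z_k(w)=S^{k+1}w+\hat p\,(a,0)+Q(S^kw,\hat p),\qquad \hat p=-(k+1)m_k(w). \tag{13}$$

Put $x=2u/\tau$. If $\eta=0$, then $2m_k/\tau=x-k$. In that case $k=0$ for $x<0$, the index is $k\ge1$ for $x\in[k-1,k)$, and the next value of $x$ is

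$$R_k(x)=-(k+2)+\Lambda_k(k-x),\qquad \Lambda_k=a(k+1)-1. \tag{14}$$

Note that $\Lambda_0=g$ and $\Lambda_1=2g+1$. Set $g_c=(1+\sqrt3)/2$, which exceeds $4/3$. For positive $g$,

$$\Lambda_0^{-1}+\Lambda_1^{-1}<1\iff 2g^2-2g-1>0\iff g>g_c. \tag{15}$$

Let $w_n,x_n,k_n$ be the values at the $n$th return, regarded as functions of $\sigma$. By (5), $x_0=-2\sigma/a$. A *cylinder of generation $n$* is the set of $\sigma$ with prescribed $k_0,\dots,k_{n-1}$, and its *range* is its image under $x_n$. We disregard cylinders of measure zero.

**Theorem 4** *Let $g>g_c$ and let $\eta$ be small. Every cylinder of generation $n$ is an interval on which $x_n$ is strictly monotone. For each such cylinder there are points $0=\xi_0<\xi_1<\cdots$ with the following properties.*

**P1** *We have $\xi_k-\xi_{k-1}=1+O(\eta)$. Moreover, $k_n=k$ exactly when $x_n$ lies in the branch $B_k$, where $B_0=(-\infty,0)$ and $B_k=[\xi_{k-1},\xi_k)$.*

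**P2** *The map $x_n\mapsto x_{n+1}$ is the restriction of a map on $B_k$ with slope $-\Lambda_k(1+O(\eta))$ and with limit $-(k+2)(1+O(\eta))$ at $\xi_k$.*

**P3** *Conditionally on the cylinder, the density of $x_n$ on the range is constant up to a factor $1+O(\eta)$.*

*Proof* We show by induction that $w_n$ traces a graph over $u$ with $|dy/du|\le1$, and that $N_n=\sup|w_n''|/|u_n'|^2$ is bounded. In this proof $u_n$ is the first coordinate of $w_n$, and primes denote derivatives in $\sigma$. Both claims hold for $n=0$ by the remarks after Theorem 1.

Extend the graph linearly to all $u\in\mathbb R$. By (12), the function $2m_k/\tau$ has slope $1+O(\eta)$ in $x$ along it. For $k\ge1$,

$$m_{k-1}-m_k=\frac1{k(k+1)}\sum_{i<k}\big(u(S^iw)-u(S^kw)\big)=\frac\tau2\,(1+O(\eta)).$$

The zeros $\xi_k$ of the functions $m_k$ therefore satisfy [P1].

Differentiating (13) and using (12), we get

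$$DZ_k=\operatorname{diag}(-\Lambda_k,I)+O(\eta\Lambda_k),\qquad D^2Z_k=O(\eta\Lambda_k^2).$$

This gives the slope in [P2]. At $\xi_k$ we have $\hat p=0$, so the new value of $x$ is $\xi_k-2(k+1)(1+O(\eta))$, as claimed. Since $\Lambda_k>4/3$, the image curve again satisfies $|dy/du|\le1$. The chain rule gives $N_{n+1}\le(1+C\eta)N_n/\Lambda_k+C\eta$, which closes the induction.

For [P3], let $n\ge2$. We claim that $x_{n-2}$ varies by at most $3$ on the cylinder. This follows from [P1] if $k_{n-2}\ge1$. Otherwise $x_{n-1}$ lies in one bounded branch or, by [P2], in $(-3,0)$, and the claim follows because the map expands.

Since $N_{n-2}$ is bounded, $\log|u_{n-2}'|$ then varies by $O(\tau)$ on the cylinder. By [P2], the last two maps add a variation $O(\eta)$. For $n<2$, use [P2] and the fact that $x_0$ is affine in $\sigma$. □

Properties [P1] and [P2] imply

$$k_n+1\le2(1+|x_n|),\qquad |x_{n+1}|\le C(1+|x_n|),\qquad |u|\le C\tau(1+|x_n|), \tag{16}$$

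where the last bound holds at all steps between returns $n$ and $n+1$.

### 3.4 Complete returns

Call return $n$ *complete* if $k_n\ge1$ and the range of its cylinder of generation $n$ contains all of $B_{k_n}$. Let $n_0<n_1<\cdots$ be the complete returns, put $n_{-1}=-1$, and define

$$K_m=k_{n_m},\qquad H_m=\sum_{n_{m-1}<n\le n_m}(1+|x_n|).$$

Thus $K_m$ is the length of a hop in steps. By (16), $H_m$ controls the duration and the amplitude of the hops in the $m$th group, and $K_m\le2H_m$. We write $\mathbb E_m$ and $\mathbb P_m$ for conditioning on $k_0,\dots,k_{n_m}$.

**Theorem 5** *Let $g>g_c$ and let $\eta$ be small. Almost surely every $n_m$ is finite, and the following hold.*

*(a) $\mathbb EH_0^{16}\le C$ and $\mathbb E_mH_{m+1}^{16}\le CK_m^{16}$.*

*(b) $\mathbb P_m(K_{m+1}=K_m+1)\ge c/K_m$.*

*(c) For $s\in[1,8]$ and $\epsilon>0$ there are $\bar k$ and $\eta_0$ such that, if $K_m\ge\bar k$ and $\eta\le\eta_0$,*

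$$\Big|\mathbb E_m\Big(\frac{K_{m+1}}{K_m}\Big)^s-\frac{g^s}{1+s}\Big|\le\epsilon.$$

*Proof* (a) Consider a cylinder of generation $n$ with range $J$. The points $\xi_k$ cut $J$ into whole bounded branches and at most two incomplete end pieces, which lie in different branches. We call the images of the incomplete pieces the *children* of $J$. Define

$$\ell(J)=\ell_0+\sup_{x\in J}\max(x,-2gx),$$

where $\ell_0\ge1$ will be chosen large.

Let $J'$ be a child coming from $B_k$. Then $\ell(J')\le\ell(J)+C(k+1)$. For $k\ge1$ this holds because $|x|\le C(k+1)$ on $J'$. For $k=0$ it holds because a negative $x$ is mapped into $(-3,2g|x|)$. Since also $k+1\le2\ell(J)$,

$$\frac{\ell(J')}{\ell(J)}\le\min\Big(C,\ 1+\frac{C(k+1)}{\ell_0}\Big),$$

with $C$ independent of $\ell_0$.

Now $\Lambda_k$ increases to infinity and (15) holds. We can therefore choose $\ell_0$ and $\vartheta<1$ so that, for small $\eta$,

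$$\sum_{\text{children }J'}\frac{\ell(J')^{17}}{\Lambda_k(1-C\eta)}\le\vartheta\,\ell(J)^{17}. \tag{17}$$

For a descendant $J'$ of depth $j$, let $\omega$ be the product of the $j$ factors $1/(\Lambda_k(1-C\eta))$ along its ancestry. By [P2] and [P3], its conditional probability is at most $2\omega|J'|/|J|$. Also $|J'|\le2\ell(J')$, and $1+|x|\le\ell(J')$ on $J'$. Let $n+\nu$ be the first complete return from $n$ on. Iterating (17), we obtain, conditionally on the cylinder,

$$\mathbb E\big[\mathbf 1_{\nu\ge j}(1+|x_{n+j}|)^{16}\big]\le4\vartheta^j\ell(J)^{17}/|J|.$$

Hence $\nu$ is almost surely finite, and Minkowski's inequality gives

$$\mathbb E\Big(\sum_{j\le\nu}(1+|x_{n+j}|)\Big)^{16}\le C\,\ell(J)^{17}/|J|. \tag{18}$$

The initial range is a fixed interval, which proves the bound on $H_0$. After a complete return with $K_m=k$, properties [P1] and [P2] show that the next range $J$ has the endpoints

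$$-(k+2)+O(\eta k)\qquad\text{and}\qquad g(k+1)-2+O(\eta k)>0. \tag{19}$$

Thus $|J|\ge ck$ and $\ell(J)\le Ck$, and (18) proves (a).

(b) The negative part of (19) is an incomplete piece. Its image has the endpoints

$$-2+O(\eta)\qquad\text{and}\qquad g(k+2)-2+O(\eta k). \tag{20}$$

For $k\ge1$ we have $g(k+2)-2-(k+1)\ge(g-\frac43)(k+2)$. For small $\eta$ the image therefore contains the whole branch $B_{k+1}$. By [P2] and [P3], this branch has conditional probability at least $c/k$.

(c) Let $k=K_m\to\infty$ and $\eta\to0$, and put $n=n_m$. By (19) and [P3], the conditional law of $x_{n+1}/k$ tends to the uniform law on $(-1,g)$.

Discard the right end piece of (19) and the two end pieces of (20). Each has length at most $3$, so their total probability is $O(1/k)$. On the remaining set, return $n+1$ is complete if $x_{n+1}\ge0$, and return $n+2$ is complete otherwise. By [P1] and [P2],

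$$\frac{K_{m+1}}k=\max\Big(\frac{x_{n+1}}k,\ -g\frac{x_{n+1}}k\Big)+O\Big(\eta+\frac1k\Big)$$

on that set. Hence the law of $K_{m+1}/k$ tends to the uniform law on $(0,g)$, uniformly over the cylinders. Its moment of order $16$ is bounded by (a). Its moment of order $s$ therefore tends to $g^s/(1+s)$. □

### 3.5 Convergence and divergence at a sliding contact

The function $s\mapsto s\log g-\log(1+s)$ is strictly convex and vanishes at $0$. For $g_c<g<2$ it is negative at $1$ and positive at $7$. Hence

$$g^\kappa=1+\kappa \tag{21}$$

has a unique positive root, and $1<\kappa<7$.

**Theorem 6** *Assume [A1]–[A3], and let $g$ be the gain at $z_*$.*

*(a) If $g<g_c$, there are $T_0,C>0$ such that $\mathrm{err}_h\le Ch$ for each $T\le T_0$, all sufficiently small $h$ and all $\sigma\in[1-\rho,1+\rho]$.*

*(b) If $g_c<g<2$, then for every $\delta>0$ there is $T_0>0$ such that, for each $T\le T_0$,*

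$$\lim_{h\to0}\mathbb P\big(h^{1-1/\kappa+\delta}\le\mathrm{err}_h\le h^{1-1/\kappa-\delta}\big)=1.$$

*(c) If $g>2$, there are $T_0,C>0$ such that, for each $T\le T_0$ and every $\delta>0$,*

$$\liminf_{h\to0}\mathbb P\Big(\mathrm{err}_h>\delta T\ \text{ and }\ \max_{lh\le T}\Phi(q^l)>\delta^2T^2\Big)\ge1-C\delta.$$

*In case (c), neither the velocities nor the positions converge uniformly on $[0,T]$, in probability, to those of the Coulomb motion along any sequence $h\to0$.*

*Proof* (a) We find a bounded interval that contains $x_0$ and is invariant under the return map. By (13), bounded values $x<0$ have $k=0$, values $x\in[0,0.9]$ have $k=1$, and in both cases the next value is $R_k(x)+O(\eta)$.

If $|g|<1$, then $R_0(x)=-2-gx$ is a contraction with fixed point $-2/a$. The interval $|x+2/a|\le1/a$ is invariant for small $\eta$.

If $1\le g<g_c$, take $I=[-2-\epsilon,\ 2g-2+2\epsilon]$ with $\epsilon$ small. Its right end is less than $0.9$. The map $R_0$ sends its negative part into $[-2,\ 2g-2+g\epsilon]$. The map $R_1(x)=2g-2-(2g+1)x$ sends the rest into

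$$[-4g(g-1)-2\epsilon(2g+1),\ 2g-2].$$

Since $g<2$ and $4g(g-1)<2$, both images lie in the interior of $I$. Thus $I$ is invariant for small $\eta$.

In both cases $\bar u\le C\tau$, and (11) proves (a).

For the other parts we first establish two estimates, valid for $g>g_c$. Their constants may depend on the exponent $s$.

*Upper estimate.* Let $s\in[1,8]$ satisfy $g^s<1+s$. By Theorem 5(a) and (c), for small $\eta$,

$$\mathbb E_mK_{m+1}^s\le(1-c)K_m^s+C.$$

Hence $\mathbb EK_m^s\le C$, and then $\mathbb EH_m^s\le C$, for all $m$. The first $1/\tau$ steps contain at most $1/\tau+1$ returns. By (16), Markov's inequality and a union bound,

$$\mathbb P(\bar u>\tau X)\le\frac C{\tau X^s}\qquad(X>0). \tag{22}$$

*Lower estimate.* Let $s\in[1,8]$ satisfy $g^s>1+s$. For $X\ge1$, let $L_X$ be the number of steps before the first return with $|x|\ge X$. We claim that, for small $\eta$,

$$\mathbb EL_X\le CX^s. \tag{23}$$

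By Theorem 5(c), there is an integer $\bar k\ge2$ such that $\mathbb E_mK_{m+1}^s\ge(1+c)K_m^s$ whenever $K_m\ge\bar k$. By Theorem 5(b), a value $K_m<\bar k$ increases by one with probability at least some $\pi_0\in(0,1)$. Define

$$\varphi(k)=\begin{cases}k^s,&k\ge\bar k,\\ (\bar k-1)^s+(\pi_0/2)^{\bar k-k},&k<\bar k.\end{cases}$$

Then $k^s\le\varphi(k)\le k^s+C$. The function $\varphi-(\bar k-1)^s$ is positive, and its conditional mean at least doubles when $K_m<\bar k$. In all cases, therefore,

$$\mathbb E_m\varphi(K_{m+1})\ge\varphi(K_m)+cK_m^s.$$

Let $m_X$ be the first $m$ with $K_m\ge X$. Fix $j$, and put $m'=\min(m_X,j)$ and $\Sigma=\mathbb E\sum_{m<m'}K_m^s$, which is finite. Summing the last inequality gives $c\Sigma\le C+\mathbb EK_{m'}^s$. To bound the overshoot, note that for every $\Theta\ge1$,

$$K_{m'}^s\le K_0^s+(\Theta X)^s+(\Theta X)^{s-16}\sum_{m<m'}K_{m+1}^{16}.$$

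Since $K_m<X$ for $m<m'$, Theorem 5(a) bounds the mean of the last term by $C\Theta^{s-16}\Sigma$. A large fixed $\Theta$ lets us absorb this term, so $\Sigma\le CX^s$.

Letting $j\to\infty$ shows that $m_X$ is almost surely finite and that $\mathbb E\sum_{m<m_X}K_m\le CX^s$. By (16) and Theorem 5(a), the mean number of steps up to return $n_{m_X}$ is at most $2\,\mathbb E\sum_{m\le m_X}H_m\le CX^s$. At that return $x\ge(X-1)/2$. Replacing $X$ by $2X+1$ proves (23).

(b) Choose $1<s_1<s_2<\kappa<s_3<s_4<8$, with all four reciprocals within $\delta/2$ of $1/\kappa$. Use (22) with $s=s_2$ and $X=\tau^{-1/s_1}$. Use (23) and Markov's inequality with $s=s_3$ and $X=\tau^{-1/s_4}$. With probability tending to one,

$$\tfrac12\tau^{1-1/s_4}\le\bar u\le\tau^{1-1/s_1}.$$

Since $T$ is fixed and $\tau=h/T$, the claim follows from (11).

(c) Since $g>2$, we may use (23) with $s=1$. Take $X=\delta/\tau$ with $\delta$ small. With probability at least $1-C\delta$, the first return $n$ with $|x_n|\ge X$ occurs within $1/(2\tau)$ steps. We work on this event.

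For small $h$ we have $|x_0|<X$, so (16) gives $|x_n|,|x_{n+1}|\le CX$. If $x_n\le-X$, then $x_{n+1}\ge X$ by [P2]. Thus a hop starts with $X\le x\le CX$. It lasts at most $C\delta/\tau$ steps, and $|u|\le C\delta$ until it ends. If $\delta$ is below a fixed constant, the hop ends before time $T$, and the global system agrees with the scheme throughout.

We have $\bar u\ge\delta/2$, so $\mathrm{err}_h\ge c\delta T-Ch$ by (11). During the first $X/8$ steps of the hop, $u\ge\tau X/4$. Hence $\hat r$ reaches $\tau X^2/32$. By (4), at that step

$$\Phi(q^l)\ge hbT\hat r^l-Ch\ge\frac b{32}\delta^2T^2-Ch.$$

Replacing $\delta$ by a fixed multiple proves (c) for small $\delta$. Enlarging $C$ covers the remaining values. The last assertion follows because $\Phi$ vanishes on the Coulomb motion. □

## 4 Implementation

The gain can be computed from the slip direction and the local matrix $[D_n,D_t]^TM^{-1}[D_n,D_t]$, which Algorithm 1 of [3] already forms. For one contact, the choice $\beta\le\min(1,W/A)$ gives $g\le0$, so that Theorems 3(b) and 6(a) apply. This changes only the free term of the CCP. The cost is a thicker gliding layer, of width about $h\mu|u_t|/\beta$.

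Such a factor is a classical stabilization parameter [4]. The usual contraction argument gives an explicit admissible range for several contacts. Let $\Phi,\psi,b,r,U$ now have one component per contact, and let $D_n$ and $G$ have one column per contact. Then $A=D_n^TM^{-1}G$ and $W=G^TM^{-1}G$ are square matrices.

**Theorem 7** *Assume [A1]. Suppose that at $z_*$ every contact has $\Phi=0$, $u_n=0$ and $u_t\ne0$, that*

$$\beta\,D_n^TM^{-1}D_n\prec A+A^T, \tag{24}$$

*and that $\lambda_*=A^{-1}b$ has positive components. Use the vector form of (5), with $\sigma=1$. Then, for small $T$ and $h$, the velocity error relative to the motion with all contacts sliding is at most $Ch$. If $A+A^T\succ0$, condition (24) holds for all small $\beta$.*

*Proof* By (24), $A$ is invertible. Hence $G$, $D_n$ and $\nabla\Phi$ have full column rank, and $W\succ0$. The implicit function arguments for (5) and (7) therefore apply to vectors.

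Put $p^l=-r^l$. As long as (7) gives nonnegative normal impulses, it solves (3) with all relaxed contacts closed. In that case $r^l=U^l$, and (8) and the proof of Theorem 2 hold with the matrix $a=\beta AW^{-1}$.

Evaluate the matrices at $z_*$, and put $B=W^{-1/2}AW^{-1/2}$. The matrix $M^{-1/2}GW^{-1}G^TM^{-1/2}$ is an orthogonal projector, so $AW^{-1}A^T\preceq D_n^TM^{-1}D_n$. By (24), $\beta BB^T\prec B+B^T$, which means that $\|I-\beta B\|<1$.

Let $\Delta^l=W^{-1/2}(p^l-hW\lambda_*)$, so that $\Delta^0=0$. Suppose that $|\Delta^j|\le\epsilon h$ for $j\le l$, with $\epsilon$ small and fixed. The states up to step $l$ are then within $O(T)$ of $z_*$. The normal impulses equal $h(\lambda_*+O(\epsilon+T))$ and are positive. By (8),

$$\Delta^{l+1}=(I-\beta B)\Delta^l+O(Th).$$

For small $T$ this gives $|\Delta^{l+1}|\le\epsilon h$. Thus $U^l=O(h)$ up to time $T$, and Theorem 2 gives the result. □

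## 5 Examples

All examples use the original value $\beta=1$.

### 5.1 A rigid body on a plane

Consider a planar body of unit mass and unit radius of gyration. Its contact point lies a distance $d_1$ ahead of the center of mass, in the slip direction, and a distance $d_2$ below it. Then $D_n=(0,1,d_1)$, $D_t=(1,0,d_2)$, and

$$g=\frac{\mu\big(d_1d_2-\mu(1+d_2^2)\big)}{1+\mu^2+(d_1-\mu d_2)^2}.$$

A homogeneous disk has $d_1=0$, so $g<0$. The same holds for one contact between free homogeneous spheres, because $D_n^TM^{-1}D_t=0$. Isolated contacts of the kind used in the benchmarks of [3] therefore lie in the convergent regime.

A uniform rod inclined at $45^\circ$, with its lower end leading, has $d_1=d_2=\sqrt{3/2}$. Its gain is positive for every $\mu\in(0,3/5)$. For $\mu=0.3$ we get $g=9/73$. By Theorem 3, the computed rebound varies between zero and about $12\%$ of the impact speed, however small $h$ is.

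### 5.2 A two-link arm

Let the tip of a planar two-link arm slide on a line, with any $\mu>0$. Let $\phi_1,\phi_2$ be the angles of the links, measured from the direction opposite to the sliding reaction. The components of $G$ are nonzero multiples of $\sin\phi_1$ and $\sin\phi_2$. At $\phi=0$ we thus have $G=0$, while $D_n\ne0$ and $\partial G/\partial\phi$ is invertible.

Along a suitable ray $\phi=s\bar\phi$ with $\bar\phi_1\ne\bar\phi_2$, it follows that $A\sim c_1s$ and $W\sim c_2s^2$, with $c_1,c_2>0$. Hence $g\to\infty$ as $s\downarrow0$. The arm is not straight on this ray, so its tip can slide, and joint torques can make $b>0$. Thus, for every friction coefficient, the arm has an open set of postures to which Theorem 6(c) applies, with the line placed at the tip.

### 5.3 A mechanism released from rest

The dependence of the initial data on $h$ is not essential. Take $q=(q_n,q_t)$, $\Gamma=I$, $\Phi=q_n$, $D_t=(0,1)$, $\mu=\frac12$, and

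$$M^{-1}=\begin{pmatrix}5&8\\8&13\end{pmatrix},\qquad M^{-1}f=(-1,\varsigma),\quad\varsigma>0.$$

Then $A=1$, $W=\frac14$ and $g=3$. Starting from $q=v=0$, the Coulomb motion slides with constant acceleration and normal force $1$.

Start the scheme from the same state. The slip is positive after every step, because $\varsigma>0$ and $A>W$. With $U=u_n-h(1+\varsigma/2)$, the recursion (10) for $(u,\hat r)$ holds exactly, with $\eta=0$ and $x_0=-2-\varsigma$.

Let the load $\varsigma$ be uniformly distributed on any compact interval of positive numbers. Then $x_0$ is uniform on a fixed interval, and the proof of Theorem 6(c) applies. On any fixed time interval, with high probability over the load, the computed mechanism hops to a height that does not shrink with $h$.

## 6 Conclusions

The vanishing of the gliding layer does not make the convex relaxation converge to Coulomb dynamics. At one loaded sliding contact, on short intervals and in the sense of Theorem 6, first-order convergence is lost at $g=(1+\sqrt3)/2$ and convergence is lost at $g=2$. In between, the order is given by (21); for example, it is $\frac12$ at $g=\sqrt3$. Planar sliding impacts fail to converge as soon as $g>0$. For sustained sliding, a smaller stabilization term restores first order under the hypotheses of Theorem 7.

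We have not treated the two borderline values of $g$, transitions between sticking and sliding, or regularized versions of the scheme. For several contacts our condition is only sufficient. The sharp threshold in that case, and the law of the limiting hopping motion for $g>2$, remain open.

## A Notations

- $G$: generalized reaction of a sliding contact per unit normal force.
- $A$, $W$: responses of $u_n$ and of $\psi$ to a unit sliding impulse.
- $g$, $a=1+g$, $\beta$: gain, shifted gain and stabilization factor.
- $r$, $p$, $U$: residual, its negative part, and its increment in (6).
- $\tau$, $\eta$: scaled time step and size of the nonlinear terms in (10).
- $x_n$, $k_n$: scaled normal velocity and number of free steps at return $n$.
- $K_m$, $H_m$: length of the $m$th complete hop and total size of its group.
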